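\documentclass{amsart}

\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\pspace}{\Omega}
\newcommand{\partition}{\mathcal{A}}
\newcommand{\credal}{\mathcal{M}}
\newcommand{\extremes}{\mathcal{E}}
\newcommand{\probabilities}[1][\pspace]{\mathcal{P}(#1)}
\newcommand{\original}{(\pspace,D,\credal,L)}
\newcommand{\approximate}{(\partition,D,\hat{\credal},\hat{L})}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\cohull}{co}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\closure}{cl}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof Of The Approximation Bounds For Coherent Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{choice function; credal set; E-admissibility; maximality;
total variation}

\begin{document}

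\begin{abstract}
  This paper gives a short proof of Troffaes's theorem on the error
  incurred by a choice function when the loss function and the credal
  set are approximated. The proof inserts one step function between a
  gamble and its shifted approximation, and takes expectations. The
  resulting inequality gives both halves of the theorem, and also its
  counterpart for pairwise choice. No assumptions are added, and the
  constants obtained are smaller than the original ones; in fact, they
  are best possible.
\end{abstract}

\maketitle

\section{Introduction}

A decision maker who entertains a set of probabilities may decide to
keep every option that is best, or nearly best, under at least one of
them. To find these options numerically, she will usually group the
states into finitely many cells, and round both losses and
probabilities. How much can this change her choice?

Troffaes \cite[Thm.~6]{troffaes} answered this question for arbitrary
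sets of probabilities, following earlier work on the sensitivity of
Bayes decisions \cite{fishburn,pierce}: a nearly optimal decision for
either problem is nearly optimal for the other, with explicit
tolerances. His proof uses mean values on the cells to derive two
error bounds for expectations, and then carries each bound separately
through a supremum over decisions. His version for pairwise choice
\cite[Thm.~11]{troffaes} also needs a closure lemma, proved with nets,
and the Krein--Milman theorem.

The proof below works with the difference between two decisions, and
bounds that difference from above by a step function. A single chain
of three inequalities then serves for both directions and for both
choice functions. Mean values, estimates of suprema of expectations,
and the closure lemma all drop out, and the constants come out sharp.

Section~\ref{sec:choice} fixes notation, and Section~\ref{sec:prev}
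proves the inequality. The main theorem follows in
Section~\ref{sec:approx}, and its pairwise version in
Section~\ref{sec:pairwise}. Section~\ref{sec:conclusion} discusses
related work. A standard fact about extreme points, needed only for
pairwise choice, is proved in an appendix.

\section{Choice Functions}
\label{sec:choice}

All definitions are taken from \cite{troffaes}. A \emph{gamble} is a
bounded real function on a non-empty set $\pspace$. Write
$\osc f=\sup f-\inf f$ for its oscillation. Let $\probabilities$ be
the set of finitely additive probabilities on the power set of
$\pspace$, and let $E_P(f)$ be the expectation, or \emph{prevision},
of $f$ under $P\in\probabilities$. The functional $E_P$ is linear and
monotone, and gives the indicator of a set $A$ the value $P(A)$.

A \emph{decision problem} $\original$ consists of a set of states
$\pspace$, a non-empty set of decisions $D$, a non-empty
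\emph{credal set} $\credal\subseteq\probabilities$, and a real loss
function $L$ on $D\times\pspace$. Decision $d$ yields the gamble
$f_d=-L(d,\cdot)$. We assume that
\begin{equation*}
  R=\sup_{d\in D}\osc f_d
\end{equation*}
is finite, as it is under the bounded utility assumed in
\cite{troffaes}. The set $D$ may be infinite, and $\credal$ is subject
to no further conditions.

\begin{definition}\label{def:opt}
  For $\gamma\ge0$, the set of \emph{$\gamma$-optimal} decisions is
  \begin{equation*}
    \opt^\gamma\original
    =\{d\in D\colon(\exists P\in\credal)(\forall e\in D)
      (E_P(f_e-f_d)\le\gamma R)\}.
  \end{equation*}
\end{definition}

For $\gamma=0$ and convex $\credal$, this is Levi's E-admissibility
\cite{levi}.

\section{Approximate Previsions}
\label{sec:prev}

Let $\partition$ be a finite partition of $\pspace$ into non-empty
cells. Alongside $\original$, we consider from now on a second
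decision problem $\approximate$, and define $\hat{f}_d$ and $\hat{R}$
for it as above. Gambles on $\partition$ are identified with
\emph{step functions} on $\pspace$, that is, with gambles that are
constant on each cell.

For $\epsilon\ge0$ and $\delta\ge0$, write
\begin{align*}
  L\sim_\epsilon\hat{L}
  &\quad\text{if}\quad
  |f_d-\hat{f}_d|\le\epsilon\osc f_d
  \text{ on $\pspace$, for all $d\in D$,}
  \\
  P\sim_\delta\hat{P}
  &\quad\text{if}\quad
  \textstyle\sum_{A\in\partition}|P(A)-\hat{P}(A)|\le\delta.
\end{align*}
In the second case, call $P\in\probabilities$ and
$\hat{P}\in\probabilities[\partition]$ \emph{partners}. The relation
$\credal\sim_\delta\hat{\credal}$ means that each member of either set
has a partner in the other.

\begin{lemma}\label{lem:key}
  If $L\sim_\epsilon\hat{L}$ and $P\sim_\delta\hat{P}$ then, for all
  $d$ and $e$ in $D$,
  \begin{equation*}
    \bigl|E_P(f_e-f_d)-E_{\hat{P}}(\hat{f}_e-\hat{f}_d)\bigr|
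    \le2\epsilon R+\delta\min\{R,\hat{R}\}.
  \end{equation*}
\end{lemma}
\begin{proof}
  Put $g=f_e-f_d$, $\hat{g}=\hat{f}_e-\hat{f}_d$, and
  $r=\min\{R,\hat{R}\}$. The step function
  \begin{equation*}
    u=\min\{\hat{g}+2\epsilon R,\ \sup g\}
  \end{equation*}
  satisfies $g\le u\le\hat{g}+2\epsilon R$. We have $\osc u\le2R$
  because $\inf g\le u\le\sup g$, and $\osc u\le2\hat{R}$ because
  shifting and truncating $\hat{g}$ cannot increase its oscillation.
  So $|u-c|\le r$ for some constant $c$, and
  \begin{equation}\label{eq:tv}
    E_P(u)-E_{\hat{P}}(u)
    =\sum_{A\in\partition}(u(A)-c)(P(A)-\hat{P}(A))\le\delta r.
  \end{equation}
  Therefore,
  \begin{equation*}
    E_P(g)\le E_P(u)\le E_{\hat{P}}(u)+\delta r
    \le E_{\hat{P}}(\hat{g})+2\epsilon R+\delta r.
  \end{equation*}
  Exchanging $d$ and $e$ gives the bound for the opposite sign.
\end{proof}

\section{Approximate Choice}
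\label{sec:approx}

Fix $\gamma\ge0$, $\delta\ge0$, and $0\le\epsilon<1/2$, and let
\begin{equation*}
  \alpha=\frac{\gamma+2\epsilon}{1-2\epsilon}+\delta,
  \qquad
  \beta=\gamma(1+2\epsilon)+2\epsilon+\delta.
\end{equation*}
The restriction $\epsilon<1/2$, which enters \cite{troffaes} through
its Lemma~4, is needed only for the statements involving $\alpha$.

\begin{theorem}\label{thm:opt}
  If $L\sim_\epsilon\hat{L}$ and $\credal\sim_\delta\hat{\credal}$,
  then
  \begin{align}
    \label{eq:opt:1}
    \opt^\gamma\original&\subseteq\opt^\alpha\approximate,
    \\
    \label{eq:opt:2}
    \opt^\gamma\approximate&\subseteq\opt^\beta\original.
  \end{align}
\end{theorem}
\begin{proof}
  Replacing $f_d$ by $\hat{f}_d$ moves its supremum and its infimum by
  at most $\epsilon R$ each, so
  $(1-2\epsilon)R\le\hat{R}\le(1+2\epsilon)R$. Hence, by
  Lemma~\ref{lem:key}, any partners $P$ and $\hat{P}$ satisfy, for all
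  $d$ and $e$ in $D$,
  \begin{align}
    \label{eq:forth}
    E_P(f_e-f_d)\le\gamma R
    &\implies
    E_{\hat{P}}(\hat{f}_e-\hat{f}_d)
    \le(\gamma+2\epsilon)R+\delta\hat{R}\le\alpha\hat{R},
    \\
    \label{eq:back}
    E_{\hat{P}}(\hat{f}_e-\hat{f}_d)\le\gamma\hat{R}
    &\implies
    E_P(f_e-f_d)
    \le\gamma\hat{R}+(2\epsilon+\delta)R\le\beta R.
  \end{align}
  So, if a probability witnesses that $d$ lies in the left-hand side
  of Eq.~\eqref{eq:opt:1} or Eq.~\eqref{eq:opt:2}, then any partner in
  the other credal set witnesses that $d$ lies in the right-hand side.
\end{proof}

Theorem~6 of \cite{troffaes} states these inclusions with the
respective tolerances
\begin{equation}\label{eq:old}
  \begin{aligned}
    \tfrac{\gamma}{1-2\epsilon}
    +2\bigl(\tfrac{\epsilon}{1-2\epsilon}+\delta\bigr)
    &=\alpha+\delta,
    \\
    \gamma(1+2\epsilon)+2(\epsilon+\delta(1+2\epsilon))
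    &=\beta+\delta(1+4\epsilon).
  \end{aligned}
\end{equation}
It follows from Theorem~\ref{thm:opt}, because $\opt^\gamma$ grows
with $\gamma$.

Can $\alpha$ or $\beta$ be lowered any further? Two states and two
decisions show that they cannot, for any $\gamma$ and $\epsilon$ as
above and any $\delta\le2$ (at $\delta=2$, all pairs are already
partners). Let $\pspace=\{0,1\}$ be partitioned into singletons, let
$D=\{d,e\}$, and for real $b$ and $s=\pm\epsilon$ put
\begin{equation*}
  f_d(w)=-w,\qquad \hat{f}_d(w)=-s-(1-2s)w,\qquad
  f_e=b-f_d,\qquad \hat{f}_e=b-\hat{f}_d.
\end{equation*}
Then $L\sim_\epsilon\hat{L}$, $R=1$, and $\hat{R}=1-2s$. Take
$\credal=\{P\}$ and $\hat{\credal}=\{\hat{P}\}$, where $P$ and
$\hat{P}$ give state $1$ probability $p$ and $\hat{p}$ respectively.
They are partners if $|p-\hat{p}|=\delta/2$, and
\begin{equation*}
  E_P(f_e-f_d)=b+2p,
  \qquad
  E_{\hat{P}}(\hat{f}_e-\hat{f}_d)=b+2s+2(1-2s)\hat{p}.
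\end{equation*}
For $(s,b,p,\hat{p})=(\epsilon,\gamma,0,\delta/2)$ these two numbers
equal $\gamma R$ and $\alpha\hat{R}$, so Eq.~\eqref{eq:opt:1} fails
with any tolerance below $\alpha$. For
$(s,b,p,\hat{p})=(-\epsilon,\beta-\delta,\delta/2,0)$ they equal
$\beta R$ and $\gamma\hat{R}$, so Eq.~\eqref{eq:opt:2} fails with any
tolerance below $\beta$.

\section{Pairwise Choice}
\label{sec:pairwise}

\subsection{Maximality}

Pairwise choice, or maximality \cite[Sec.~3.9]{walley}, arises from
Definition~\ref{def:opt} by exchanging the two quantifiers.

\begin{definition}
  For $\gamma\ge0$, the set of \emph{$\gamma$-maximal} decisions is
  \begin{equation*}
    {\max}^\gamma\original
    =\{d\in D\colon(\forall e\in D)(\exists P\in\credal)
      (E_P(f_e-f_d)\le\gamma R)\}.
  \end{equation*}
\end{definition}

Eqs.~\eqref{eq:forth} and~\eqref{eq:back} concern one $e$ and one pair
of partners at a time, so the order of the quantifiers is immaterial:
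Theorem~\ref{thm:opt} holds with $\max$ in place of $\opt$.

\subsection{Extreme Points}

Give $\probabilities$ the weakest topology for which $P\mapsto E_P(f)$
is continuous for every gamble $f$, and let
$\extremes=\ext(\closure(\cohull(\credal)))$ be the set of extreme
points of the closed convex hull of $\credal$. For maximality, it is
enough to approximate $\extremes$. The reason is that, for every
gamble $g$,
\begin{equation}\label{eq:ext}
  \inf_{P\in\credal}E_P(g)=\min_{P\in\extremes}E_P(g);
\end{equation}
see Lemma~\ref{lem:ext} in the appendix.

\begin{theorem}\label{thm:max}
  If $R>0$, $L\sim_\epsilon\hat{L}$, and
  $\extremes\sim_\delta\hat{\credal}$, then
  \begin{align}
    \label{eq:max:1}
    {\max}^\gamma\original&\subseteq{\max}^\alpha\approximate,
    \\
    \label{eq:max:2}
    {\max}^\gamma\approximate
    &\subseteq\bigcap_{\eta>0}{\max}^{\beta+\eta}\original.
  \end{align}
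\end{theorem}
\begin{proof}
  Let $d\in{\max}^\gamma\original$ and $e\in D$. By
  Eq.~\eqref{eq:ext}, $E_P(f_e-f_d)\le\gamma R$ for some
  $P\in\extremes$. Applying Eq.~\eqref{eq:forth} to $P$ and a partner
  in $\hat{\credal}$ proves Eq.~\eqref{eq:max:1}.

  Now let $d\in{\max}^\gamma\approximate$, $e\in D$, and $\eta>0$. By
  Eq.~\eqref{eq:back}, $E_P(f_e-f_d)\le\beta R$ for some
  $P\in\extremes$. By Eq.~\eqref{eq:ext}, some $Q\in\credal$ then
  satisfies $E_Q(f_e-f_d)<(\beta+\eta)R$, which proves
  Eq.~\eqref{eq:max:2}.
\end{proof}

This contains Theorem~11 of \cite{troffaes}, which has the larger
tolerances of Eq.~\eqref{eq:old} and an intersection over $\eta>0$ in
both inclusions. The constants are again best possible, because in the
example of Section~\ref{sec:approx} the credal sets are singletons, so
that $\extremes=\credal$ and $\max$ agrees with $\opt$.

\section{Conclusion and Remarks}
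\label{sec:conclusion}

Both approximation theorems rest on Lemma~\ref{lem:key}, which uses
only linearity and monotonicity of expectation. To first order, passing
between the two problems costs $2\epsilon+\delta$ in tolerance, where
the original bounds gave $2\epsilon+2\delta$. Nothing here changes the
estimates in \cite[Lemmas~2 and~3]{troffaes} of how large $\partition$
and $\hat{\credal}$ may need to be for given $\epsilon$ and $\delta$;
neither theorem depends on them.

A reader content with the original constants can shorten the argument
further by omitting the truncation. With $u=\hat{g}+2\epsilon R$, the
proof of Lemma~\ref{lem:key} becomes
\begin{equation*}
  E_P(g)\le E_P(\hat{g})+2\epsilon R
  \le E_{\hat{P}}(\hat{g})+2\epsilon R+\delta\hat{R},
\end{equation*}
which yields the tolerances $\alpha$ and $\beta+2\epsilon\delta$,
still no larger than those of Eq.~\eqref{eq:old}.

The closest earlier argument, and the only other proof of these
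theorems that I know of, is that of Troffaes \cite{troffaes}. The
comparison of $R$ with $\hat{R}$, and the subtraction of a constant in
Eq.~\eqref{eq:tv}, both appear in the proof of his Lemma~4. He
subtracts the infimum. Subtracting the midpoint of the range instead is
the classical way to bound expectations by total variation (see for
instance \cite{gibbs}), and accounts for the factor two gained on
$\delta$. Iskandar \cite{iskandar} uses the same centring to obtain a
sharp continuity bound for the value of information. What this paper
adds is the reduction of all four inclusions to one inequality, its
proof through the truncated step function, and the optimal constants.

Related questions have been studied in other settings. Hable
\cite{hable} treats finite approximations of data-based decision
problems, and \v{S}kulj \cite{skulj} bounds the error in finite
approximations of lower previsions. Caprio, Manchingal, and Cuzzolin
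\cite[App.~B]{caprio} pair nearby distributions to show that minimising
worst-case expected loss is stable under perturbation of a credal set
on a finite space.

\appendix

\section{Minimising Over Extreme Points}

The following lemma is well known. It is a case of Bauer's minimum
principle \cite{bauer}; for credal sets, see also Walley
\cite[Sec.~3.6]{walley}. For completeness, I include the usual argument
by minimal extreme sets, which is the first step of the textbook proof
of the Krein--Milman theorem. It relies on Tychonoff's theorem and
Zorn's lemma, and needs no separation theorem.

\begin{lemma}\label{lem:ext}
  Eq.~\eqref{eq:ext} holds, with the minimum attained, for every
  non-empty $\credal\subseteq\probabilities$ and every gamble $g$.
\end{lemma}
\begin{proof}
  Every gamble is a uniform limit of gambles with finitely many values,
  so the topology of $\probabilities$ is the one it inherits as a
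  closed subset of the product $[0,1]^{\wp(\pspace)}$. Hence
  $K=\closure(\cohull(\credal))$ is compact. Let
  $m=\inf_{P\in\credal}E_P(g)$. The closed convex set
  $\{P\colon E_P(g)\ge m\}$ contains $\credal$, and therefore $K$. So
  $\min_{P\in K}E_P(g)=m$, and it remains to find an extreme point of
  $K$ among the minimisers.

  Call a non-empty closed set $F\subseteq K$ \emph{extreme} if it
  contains $P$ and $Q$ whenever $P,Q\in K$, $0<\lambda<1$, and
  $\lambda P+(1-\lambda)Q\in F$. If $F$ is extreme and $f$ is a gamble,
  then the set $F_f$ of minimisers of $P\mapsto E_P(f)$ on $F$ is
  extreme too. In particular, $K_g$ is extreme. By compactness, the
  intersection of a chain of extreme sets is extreme, so $K_g$ contains
  a minimal extreme set $F$. Minimality forces $F_f=F$ for every $f$.
  All members of $F$ thus agree on all gambles, so $F$ consists of a
  single point. That point is an extreme point of $K$ and lies in
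  $K_g$.
\end{proof}

\end{document}
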